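# A Square-Root Law for Value-Oblivious Time Series Release with Temporal Local Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Temporal local differential privacy (TLDP) hides exchanges of values that are fewer than $k$ timestamps apart. The dispatch and switch mechanisms proposed for it are *value-oblivious*: they choose the new order without reading the data. We determine how much information a value-oblivious mechanism can preserve if it is private on all series, including those with distinct values. Fix $\epsilon>0$. For binary series with arbitrary correlations, the maximum under pure $\epsilon$-TLDP is $\Theta(\sqrt k)$ bits per $k$ timestamps. For a domain of size $d\le k$ and $(\epsilon,\delta)$-TLDP in the standard event-wise sense, it is $\sqrt{dk}+\delta k$ up to logarithmic factors. The square-root rate is attained by a new lossless mechanism, *CodeSort*. Under pure TLDP, we also show that $\sqrt k$ is the threshold step length for reconstructing a random binary step function from a value-oblivious release. In contrast, an offline lossless mechanism that reads the values can preserve $\Theta(k)$ bits per $k$ binary values.

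## I. Introduction

Meters, wearables and other personal sensors produce time series whose readings often have to be reported exactly. Ye et al. [1] introduced TLDP for this setting: the readings stay intact, and their order is randomized. Ye, Hu, Huang, Au and Xue [2] then introduced the *switch* operation, which makes the release lossless. They left correlated series, forecasting, pattern recognition and curve fitting as future work.

These tasks depend on a question that misalignment cost does not answer. If every value is released but the order is private, how much of the series is left?

**Example: Smart Plug.** A plug reports every second whether an appliance is on. If each window of $k$ reports is shuffled uniformly, only the number of "on" reports survives, which is about $\log k$ bits. The privacy definition itself permits $\Omega(k)$ bits to survive (Proposition 1). So neither the analyst nor the owner can tell from the definition what a reordering mechanism reveals.

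The mechanisms of [1], [2] never look at the values they move. We show that this design choice imposes a square-root limit, even if values may be dropped, repeated or moved arbitrarily far. Our upper bounds concern finite domains and value-oblivious mechanisms that are private on all series, as defined in Section II. For fixed $\epsilon$, we make three contributions.

- We prove that at most $\widetilde O(\sqrt{dk}+\delta k)$ bits per window survive, for every distribution of series over $d\le k$ values. For binary series and $\delta=0$ the bound is $O(\sqrt k)$.
- We design *CodeSort*, a lossless, value-oblivious, pure TLDP mechanism. It has average misalignment $O(k)$ and preserves $\Omega(\sqrt{dk})$ bits per window of a suitable source.
- We derive consequences for pattern recognition, series with short memory, and curve fitting. In particular, under pure TLDP the best temporal resolution for random binary step functions has order $\sqrt k$.

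These are results about orders of growth. The constants are large and have not been optimized.

Section II states the problem and the main theorem. Sections III and IV prove the upper bounds, and Section V presents *CodeSort*. Section VI gives applications, Section VII reviews related work, and Section VIII concludes.

## II. Problem Definition and Preliminaries

### A. Local Differential Privacy in the Temporal Setting

A time series is $S=(S_1,\dots,S_n)$, and its release is $R$. We call input timestamps *items* and output positions *slots*. Two series are *neighbors* if they differ by exchanging $S_i$ and $S_j$ for some $|i-j|<k$.

**Definition 1 (TLDP).** A mechanism $\mathcal A$ satisfies $(\epsilon,\delta)$-TLDP if, for all neighbors $S,S'$ and all sets $E$ of outputs,
$$\Pr[\mathcal A(S)\in E]\le e^\epsilon\Pr[\mathcal A(S')\in E]+\delta .$$

In [2] the inequality is written for single outputs. The two forms agree when $\delta=0$. When $\delta>0$, the single-output form holds for any mechanism whose outputs each have probability at most $\delta$, so we use the standard form. We do not rely on the privacy calculations of [1], [2].

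**Definition 2 (Value-Oblivious Mechanism).** A value-oblivious mechanism draws a map $\sigma:[n']\to[n]\cup\{\bot\}$ independently of $S$ and releases $R_t=S_{\sigma(t)}$, where $S_\bot$ is empty. It is *lossless* if $\sigma$ is always a permutation of $[n]$.

Such a mechanism runs on any domain. We require it to be private on all series, including those with distinct values. Equivalently, for every transposition $\tau=(i\ j)$ with $|i-j|<k$ and every set $E$,
$$\Pr[\sigma\in E]\le e^\epsilon\Pr[\tau\sigma\in E]+\delta. \tag{1}$$

### B. Problem Definition

We write $H$, $I$ and $D$ for entropy, mutual information and relative entropy, in nats. Define
$$\mathrm{Cap}(k,d,\epsilon,\delta)=\limsup_{n\to\infty}\ \frac1n\sup I(S;R).$$
The supremum is over all value-oblivious mechanisms satisfying (1) and all distributions of $S$ on $[d]^n$.

**Theorem 1 (Square-Root Law).** For each $\epsilon>0$ there are constants $c_\epsilon,C_\epsilon>0$ such that, for all $k\ge2$,
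$$\frac{c_\epsilon}{\sqrt k}\le \mathrm{Cap}(k,2,\epsilon,0)\le\frac{C_\epsilon}{\sqrt k}.$$
Moreover, for $2\le d\le k$ and $0\le\delta\le1$,
$$c_\epsilon\Big(\sqrt{d/k}+\delta\Big)\le \mathrm{Cap}(k,d,\epsilon,\delta)\le\Big(15\sqrt{\frac{e^\epsilon d\ln d}{k}}+5\delta\Big)\ln k .$$

Some dependence on the domain is unavoidable. For example, an increasing series can be recovered from any lossless release by sorting.

### C. Standard Tools

We use three published inequalities.

- **Variational inequality.** $\mathbb E_Pf\le D(P\|Q)+\ln\mathbb E_Qe^f$.
- **Matrix Chernoff** [3, Theorem 5.1.1]. Independent positive semidefinite $m\times m$ matrices $X_i$ of norm at most $1$ satisfy $\mathbb E\|\sum X_i\|\le(e-1)\|\sum\mathbb EX_i\|+\ln m$.
- **Hoeffding** [4]. Consider a sum of at most $k$ terms in $[0,1]$, independent or sampled without replacement. It falls $x$ below its mean with probability at most $e^{-2x^2/k}$.

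## III. Exchange Operation and a General Upper Bound

We replace each released value by the identity of the item that supplied it. After all replacements, the transcript is independent of $S$. The task is therefore to bound the information lost in one replacement.

### A. Normal Form and Allocating Probabilities

Cut $[n]$ into consecutive *blocks* of length $k$, the last possibly shorter.

**Lemma 1.** For a mechanism satisfying (1), there is a pair $(\pi,Z)$, independent of $S$, with the following properties. The permutation $\pi$ maps each block to itself. The release is a function of $Z$ and $Y=(S_{\pi(t)})_{t\le n}$. The mass function $\mu$ of $(\pi,Z)$ satisfies
$$\sum_{\pi,z}\big(\mu(\pi,z)-e^\epsilon\mu(\tau\pi,z)\big)_+\le\delta \tag{2}$$
for every transposition $\tau$ within a block.

*Proof.* List the items of each block in order of first appearance in $\sigma$, followed by its missing items in uniformly random order. These lists define $\pi$. Put $Z=\pi^{-1}\sigma$, leaving $\bot$ fixed, so that $R_t=Y_{Z(t)}$. Replacing $\sigma$ by $\tau\sigma$ replaces $(\pi,Z)$ by $(\tau\pi,Z)$ in law. Hence (2) follows from (1) by post-processing. ∎

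It suffices to bound $I(S;Y\mid Z)$. A short last block adds at most $k\ln d$, which does not affect $\mathrm{Cap}$. **In all upper bounds below, $k$ divides $n$.**

Let $T$ be a set of $r$ slots of $Y$ in one block, and let $t\in T$. Let $F_T$ consist of $Z$ and the restriction of $\pi$ to all slots outside $T$. It determines $A=\pi(T)$. For $i\in A$ define
$$a_i=\Pr[\pi(t)=i\mid F_T],\qquad b_i=\min\{a_i,e^\epsilon/r\},\qquad \beta=\sum_{i\in A}(a_i-b_i).$$

**Lemma 2.** If $\delta=0$, then $e^{-\epsilon}/r\le a_i\le e^\epsilon/r$. In general, $\mathbb E\beta\le\delta$ when $T$ is a uniform $r$-subset of the block and $t$ is uniform in $T$.

*Proof.* Exchanging two items of $A$ preserves $F_T$. For $\delta=0$ this gives $a_i\le e^\epsilon a_j$, and the first claim follows.

In general, convexity gives $a_i-b_i\le\frac1r\sum_{j\in A}(a_i-e^\epsilon a_j)_+$. Write $x_{ij}(\pi,z)$ for the summand of (2) with $\tau=(i\ j)$. For fixed $(T,t)$ we obtain
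$$\mathbb E\beta\le\frac1r\sum_{\pi,z}\ \sum_{s\in T\setminus\{t\}}x_{\pi(t)\pi(s)}(\pi,z).$$
For random $(T,t)$, each ordered pair of distinct slots occurs with probability $\frac{r-1}{k(k-1)}$. Summing (2) over the $k(k-1)$ ordered pairs of items finishes the proof. ∎

### B. Exchange Operation

Put $L=2\ln(1+dk)$. For $2\le d\le k$ we have $L\le5\ln k$ and $L+2\le8\ln k$.

**Lemma 3.** Let $S,C,W$ and $X\in[d]$ be finite random variables, and let $q(\cdot\mid w)$ be distributions on $[d]$. There is a function $\phi:[d]\to\mathbb R$, determined by $(S,C)$, with $\max\phi-\min\phi\le L$ and
$$I(S;X\mid C)-I(S;W\mid C)\le\mathbb E[\phi(X)-\psi(W)]+\frac2k,$$
where $\psi(w)=\ln\sum_vq(v\mid w)e^{\phi(v)}$.

*Proof.* Let $P(v)=\Pr[X=v\mid S,C]$ and $Q(v)=\mathbb E[q(v\mid W)\mid C]$. Set
$$\phi(v)=\ln\frac{P(v)+1/(dk)}{Q(v)+1/(dk)},$$
so that $|\phi|\le L/2$. The distribution $Q'=(Q+1/(dk))/(1+1/k)$ depends only on $C$. Therefore
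$$I(S;X\mid C)\le\mathbb E\,D(P\|Q')\le\mathbb E\phi(X)+1/k.$$
Applying the variational inequality for each value of $(S,C)$ gives
$$I(S;W\mid C)\ge\mathbb E\psi(W)-\mathbb E\ln\sum_vQ(v)e^{\phi(v)}.$$
The last sum is at most $1+1/k$. Subtract the two bounds. ∎

### C. Reducing Correlations

Next we reveal a small amount of information that removes all strong correlations. For a law $\nu$ on $[d]^n$ with marginals $\nu_i$, and a block $B$, let $H_B(\nu)=\sum_{i\in B}H(\nu_i)$.

**Lemma 4.** Let $g:[0,\infty)\to[0,\infty)$ be concave with a positive continuous derivative. There is a finite random variable $\theta$, jointly distributed with $S$, such that $I(S;\theta)\le\frac nk\,g(k\ln d)$ and the following holds. Let $\nu$ be the law of $S$ given any value of $\theta$, let $B$ be a block, and put $\lambda=1/g'(H_B(\nu))$. For all functions $f_i$,
$$\mathbb E_\nu\exp\Big(\frac1\lambda\sum_{i\in B}f_i(S_i)\Big)\le\prod_{i\in B}\big(\mathbb E_\nu e^{f_i(S_i)}\big)^{1/\lambda}, \tag{3}$$
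$$\operatorname{Var}_\nu\Big(\sum_{i\in B}f_i(S_i)\Big)\le\lambda\sum_{i\in B}\operatorname{Var}_\nu f_i(S_i). \tag{4}$$

*Proof.* Let $\Phi(\nu)=\sum_Bg(H_B(\nu))$. Among all ways of writing the law of $S$ as a finite mixture, choose one that minimizes the average of $\Phi-H$. A minimizer exists because the graph of this continuous function on the simplex has a compact convex hull. Let $\theta$ be the component index. Comparison with the one-component mixture, together with $\Phi\ge0$, gives the bound on $I(S;\theta)$.

Fix a component $\nu$ and a law $\nu'$ supported within its support. For a functional $F$, define
$$\operatorname{gap}(F)=F(\nu)+\partial F-F(\nu'),$$
where $\partial F$ is the derivative at $\nu$ in the direction $\nu'-\nu$. For small $s>0$ we can split $\nu$ into $\nu'$ and $(\nu-s\nu')/(1-s)$, with weights $s$ and $1-s$. By minimality, letting $s\to0$,
$$\operatorname{gap}(\Phi)\le\operatorname{gap}(H)=D(\nu'\|\nu).$$
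For every block, concavity of $g$ gives
$$\operatorname{gap}(g\circ H_B)\ge g'(H_B(\nu))\sum_{i\in B}D(\nu_i'\|\nu_i)\ge0 .$$
Consequently,
$$\sum_{i\in B}D(\nu_i'\|\nu_i)\le\lambda D(\nu'\|\nu). \tag{5}$$

The variational inequality now gives $\mathbb E_{\nu'}\sum f_i\le\lambda D(\nu'\|\nu)+\sum\ln\mathbb E_\nu e^{f_i}$. Taking $\nu'\propto\nu\exp(\sum f_i/\lambda)$ proves (3). Applying (3) to $s(f_i-\mathbb Ef_i)$ and comparing the terms of order $s^2$ proves (4). ∎

We take $(S,\theta)$ independent of $(\pi,Z)$. Then
$$I(S;R)\le I(S;\theta)+I(S;Y\mid Z,\theta). \tag{6}$$

Fix a component $\nu$. For $A\subseteq B$, let $\lambda_A$ be the least nonnegative constant for which (4) holds with both sums restricted to $A$.

**Lemma 5.** Let $\mathcal C\subseteq B$ have size $\kappa$, and let $A$ be a uniform $r$-subset of $\mathcal C$. Then
$$\mathbb E\lambda_A\le4r\lambda/\kappa+2\ln(kd).$$

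*Proof.* Let $\Pi_i$ be the orthogonal projection in $L^2(\nu)$ onto the mean-zero functions of $S_i$. The summation map $U:(f_i)_{i\in A}\mapsto\sum f_i$ on these subspaces satisfies $UU^*=\sum_{i\in A}\Pi_i$. Hence $\lambda_A=\|\sum_{i\in A}\Pi_i\|$. The ranges of these projections span at most $kd$ dimensions.

Form $A'$ by keeping each element of $\mathcal C$ independently with probability $r/\kappa$. Matrix Chernoff gives $\mathbb E\lambda_{A'}\le2r\lambda/\kappa+\ln(kd)$. An integer mean of a binomial is also a median, so $\Pr[|A'|\ge r]\ge1/2$. Since $\lambda_A$ is monotone in $A$, we get $\mathbb E\lambda_A\le2\mathbb E\lambda_{A'}$. ∎

### D. Information Analysis

**Theorem 2.** Let $2\le d\le k$. For every value-oblivious mechanism satisfying (1) and every distribution of $S$ on $[d]^n$,
$$\frac{I(S;R)}n\le\Big(15\sqrt{\frac{e^\epsilon d\ln d}{k}}+5\delta\Big)\ln k .$$

*Proof.* We choose $\lambda>0$ and an integer $1\le r\le k$ at the end. Apply Lemma 4 with $g(x)=x/\lambda$, and condition on $\theta$. Let $m_i\in\mathbb R^d$ be the law of $S_i$.

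*Step 1: replacement.* In each block, hide a uniform set of $r-1$ slots, chosen independently of everything else. We fix these sets for now and average over them in Step 3. Discarding the hidden values loses at most $\frac nk(r-1)\ln d$ of information. Define
$$J_t=I\big(S;\ Z,\ (Y_s)_{s\le t},\ (\pi(s))_{s>t}\big),$$
where $s$ ranges over visible slots only. Then $J_0=0$, and $J_n$ is the information in the visible values given $Z$.

For visible $t$, let $C=(Z,(Y_s)_{s<t},(\pi(s))_{s>t})$, again over visible slots. Then
$$J_t-J_{t-1}=I(S;Y_t\mid C)-I(S;\pi(t)\mid C).$$
Let $T$ consist of $t$ and the hidden slots of its block. The context $C$ is a function of $(S,F_T)$, and $\Pr[\pi(t)=i\mid S,F_T]=a_i$. Apply Lemma 3 with $W=\pi(t)$ and $q(\cdot\mid i)=m_i$. Since $\phi(S_i)-\psi(i)\le L$,
$$J_t-J_{t-1}\le\mathbb E\sum_{i\in A}b_i\big(\phi(S_i)-\psi(i)\big)+L\,\mathbb E\beta+\frac2k. \tag{7}$$

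*Step 2: a quadratic bound.* Let $V_i=\operatorname{diag}(m_i)-m_im_i^\top$. For $s\in[0,1]$, the tilt of $m_i$ by $e^{s\phi}$ has density at least $e^{-sL}$ with respect to $m_i$. So the variance of $\phi$ under the tilt is at least $e^{-sL}\phi^\top V_i\phi$. Taylor's formula for $s\mapsto\ln\mathbb E_{m_i}e^{s\phi}$ gives
$$\psi(i)-\langle m_i,\phi\rangle\ge\phi^\top V_i\phi\int_0^1(1-s)e^{-sL}\,ds\ge\frac{\phi^\top V_i\phi}{L+2}.$$
The last step uses $L-2+(L+2)e^{-L}\ge0$, which holds because this expression vanishes at $0$ and is increasing.

Let $\mathbf 1_v$ be the $v$-th unit vector, and put
$$\xi=\sum_{i\in A}b_i(\mathbf 1_{S_i}-m_i),\qquad V=\sum_{i\in A}b_iV_i.$$
A vector in $\ker V$ is constant on the support of each $m_i$ with $b_i>0$. Hence $\xi$ lies in the range of $V$. With $V^+$ the pseudoinverse, the sum in (7) is at most
$$\langle\phi,\xi\rangle-\frac{\phi^\top V\phi}{L+2}\le\frac{L+2}4\,\xi^\top V^+\xi .$$
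Given $F_T$, the series still has law $\nu$. Therefore
$$\mathbb E[\xi\xi^\top\mid F_T]\preceq\lambda_A\sum_{i\in A} b_i^2V_i\preceq\frac{e^\epsilon\lambda_A}rV,$$
and so $\mathbb E[\xi^\top V^+\xi\mid F_T]\le de^\epsilon\lambda_A/r$.

*Step 3: summation.* Sum over visible $t$ and average over the hidden sets. All pairs $(T,t)$ in a block receive equal weight, so $A=\pi(T)$ is a uniform $r$-subset. Lemmas 2 and 5, together with (6), give
$$\frac{I(S;R)}n\le\frac{\ln d}\lambda+\frac{(r-1)\ln d}k+8de^\epsilon\ln k\Big(\frac\lambda k+\frac{\ln k}r\Big)+5\delta\ln k+\frac2k .$$
Put $u=\sqrt{e^\epsilon d\ln d/k}$, and choose
$$\lambda=\frac{\ln d}{3u},\qquad r=\Big\lceil\frac{3uk\ln k}{\ln d}\Big\rceil.$$
If $r>k$, the theorem follows from $I(S;R)\le n\ln d$. Otherwise the terms not involving $\delta$ total at most $3u+\frac{25}3u\ln k+\frac2k\le15u\ln k$. ∎

## IV. A Sharp Upper Bound for Binary Series

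To remove the logarithm, we replace each value by a three-valued label instead of an identity. Items with equal labels can still be exchanged, so no slot has to be hidden. We also let $\lambda$ adapt to the entropy of each block.

**Theorem 3.** For every value-oblivious mechanism satisfying (1) with $\delta=0$, and every distribution of $S$ on $\{0,1\}^n$, we have $I(S;R)\le C_\epsilon n/\sqrt k$.

*Proof.* Implicit constants depend only on $\epsilon$, and we may assume that $k$ is large. Apply Lemma 4 with $g(x)=\sqrt{1+x}$, so that $I(S;\theta)=O(n/\sqrt k)$. Condition on $\theta$. A block $B$ then has $\lambda=2\sqrt{1+H_B(\nu)}\le3\sqrt k$. Write
$$m_i=\Pr[S_i=1],\qquad v_i=m_i(1-m_i),\qquad v(A)=\sum_{i\in A}v_i.$$

*Step 1: replacement.* Draw labels $W_i\sim\mathrm{Bin}(2,m_i)$, independently of each other and of $(S,\pi,Z)$. Number the slots in an independent uniformly random order, over which we average in Step 3. Define
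$$J_t=I\big(S;\ Z,\ (Y_s)_{s\le t},\ (W_{\pi(s)})_{s>t}\big).$$
Then $J_0=0$ and $J_n=I(S;Y\mid Z)$.

Apply Lemma 3 with $X=Y_t$, $W=W_{\pi(t)}$, $q(1\mid w)=w/2$, and the remaining entries as the context $C$. Put $z=\phi(1)-\phi(0)$. Given $(S,C)$ and $\pi(t)=i$, the label $W_i$ still has its binomial law. Averaging over it gives
$$J_t-J_{t-1}\le\mathbb E\big[z(S_{\pi(t)}-m_{\pi(t)})-2v_{\pi(t)}\ln\cosh(z/2)\big]+\frac2k. \tag{8}$$

Let $T$ be the set of slots $s\ge t$ in the block of $t$ with $W_{\pi(s)}=W_{\pi(t)}$. Put $A=\pi(T)$ and $r=|T|$. Let $G$ consist of all labels, the set $T$, the variable $Z$, and $\pi$ outside $T$. Then $G$ is independent of $S$, and $(S,G)$ determines $C$.

Every rearrangement of $A$ within $T$ preserves $G$. As in Lemma 2, the probabilities $a_i=\Pr[\pi(t)=i\mid G]$ therefore lie in $[e^{-\epsilon}/r,e^\epsilon/r]$. Put
$$\xi=\sum_{i\in A}a_i(S_i-m_i),\qquad u=\sum_{i\in A}a_iv_i .$$
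The expectation in (8) equals $\mathbb E[z\xi-2u\ln\cosh(z/2)]$. If $u=0$, then $\xi=0$, and we read all terms below as zero.

For $|s|\le1$,
$$\sup_x\,(sx-\ln\cosh x)=D\big(\mathrm{Ber}(\tfrac{1+s}2)\,\big\|\,\mathrm{Ber}(\tfrac12)\big)\le s^2.$$
Clipping $\xi$ to $[-u,u]$ and using $|z|\le L$, we obtain
$$J_t-J_{t-1}\le2\,\mathbb E\frac{\xi^2}u+L\,\mathbb E(|\xi|-u)_++\frac2k. \tag{9}$$

*Step 2: two estimates.* By the definition of $\lambda_A$,
$$\mathbb E[(|\xi|-u)_+\mid G]\le\mathbb E[\xi^2/u\mid G]\le e^\epsilon\lambda_A/r. \tag{10}$$
Next let $w_i=e^{-\epsilon}ra_i\in[e^{-2\epsilon},1]$. Since $e^x\le1+x+\frac34x^2$ on $[-1,1]$, we have $\mathbb Ee^{\pm w_i(S_i-m_i)}\le e^{3w_iv_i/4}$. By (3) and Markov's inequality,
$$\Pr[|\xi|>u\mid G]\le2\exp\Big(-\frac1{4\lambda}\sum_{i\in A}w_iv_i\Big).$$
As $|\xi|\le1$, it follows that
$$\mathbb E[(|\xi|-u)_+\mid G]\le2\exp\Big(-\frac{e^{-2\epsilon}v(A)}{4\lambda}\Big). \tag{11}$$

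*Step 3: summation.* Fix a block and one of the three labels. Let $\mathcal C$ be the set of its items with that label, and let $\kappa=|\mathcal C|$. As $t$ runs over the slots holding these items, $A$ runs through a chain $A_\kappa\supset\dots\supset A_1$. Given the labels, the random order makes $A_r$ a uniform $r$-subset of $\mathcal C$. For $0<\alpha\le1$, Lemma 5 gives
$$\mathbb E\sum_{r\le\alpha\kappa}\frac{\lambda_{A_r}}r\le4\alpha\lambda+O(\ln^2k). \tag{12}$$

By (10) and (12), the first terms of (9) total $O(\sqrt k)$. If $\lambda\le\sqrt k/\ln k$, so do the second terms. For any $\lambda$, the second terms with $r\le\kappa/\ln k$ also total $O(\sqrt k)$.

It remains to bound the second terms when $\lambda>\sqrt k/\ln k$ and $r>\kappa/\ln k$. In this case $H_B(\nu)\ge k/(5\ln^2k)$. Comparison with Rényi entropy of order $1/2$ gives $H(S_i)\le\ln(1+2\sqrt{v_i})\le2\sqrt{v_i}$. Item $i$ receives each label with probability at least $v_i^2$. Hence, by Jensen's inequality,
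$$\mathbb E\,v(\mathcal C)\ge\sum_{i\in B}v_i^3\ge k\,(10\ln^2k)^{-6}.$$

Apply Hoeffding's inequality with deviation $k^{2/3}$, first to $v(\mathcal C)$ and then to $v(A_r)$ given $\mathcal C$. Outside an event of probability at most $(k+1)e^{-k^{1/3}}$, every $r>\kappa/\ln k$ has $v(A_r)\ge k^{3/4}$. By (11), the remaining terms total at most
$$2kL\big((k+1)e^{-k^{1/3}}+e^{-\Omega(k^{1/4})}\big)=O(1).$$

Thus each block contributes $O(\sqrt k)$, and (6) completes the proof. ∎

## V. CodeSort: A Mechanism Attaining the Square-Root Rate

*CodeSort* uses the slot of each value to carry a private report of its original timestamp.

### A. Perturbation Protocol

Let $M=2^j-1$ with $j\ge1$, let $K\ge k$ be a multiple of $M$, and let $n=FK$. Cut the input into $F$ *frames* of length $K$. Cut each frame into $M$ consecutive *cells* of length $K/M$. Cut the output in the same way, and put $\gamma=\tanh(\epsilon/8)$.

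We use two transition matrices.

- **Frame matrix $\Gamma$.** Add to the frame index an integer $X$ with $\Pr[X=x]\propto e^{-\epsilon|x|/4}$. Fold the result into $[F]$ by reflections at $\frac12$ and $F+\frac12$.
- **Cell matrix $P$.** Let $\mathsf H$ be the Sylvester–Hadamard matrix of order $M+1$ with its first row and column deleted. Put $P_{cc'}=(1+\gamma\mathsf H_{cc'})/(M-\gamma)$.

**Algorithm 1: Perturbation protocol of *CodeSort***

1. Each item in cell $c$ of frame $b$ independently draws a tag $(b',c')$ with probability $\Gamma_{bb'}P_{cc'}$. It also draws a uniform priority in $[0,1]$.
2. Sort the items by $b'$, breaking ties by priority. Assign successive groups of $K$ items to the output frames.
3. In each output frame, fill cell $c'$ with up to $K/M$ of the frame's items whose cell tag is $c'$, in priority order.
4. Put the frame's remaining items in its remaining slots, in priority order.

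**Lemma 6.** The matrices $\Gamma$ and $P$ are symmetric and stochastic. Moreover, $\|\Gamma^{-1}\|\le\gamma^{-2}$, $\|P^{-1}\|\le\sqrt M/\gamma$, and $\mathbb E|X|\le1/(2\gamma)$.

*Proof.* The entry $\Gamma_{bb'}$ is the probability that $X$ is congruent to $b'-b$ or $1-b-b'$ modulo $2F$. This is symmetric in $b,b'$. For $\omega=\pi l/F$ with $0\le l<F$, the vector $\cos(\omega(b-\frac12))$ is an eigenvector with eigenvalue
$$\frac{(1-\rho)^2}{1-2\rho\cos\omega+\rho^2}\ge\gamma^2,\qquad\rho=e^{-\epsilon/4}.$$

The matrix $\mathsf H$ is symmetric, has row sums $-1$, and satisfies $\mathsf H^2=(M+1)\mathrm{Id}-\mathbf 1\mathbf 1^\top$. So $P\mathbf 1=\mathbf 1$, and the other singular values of $P$ equal $\gamma\sqrt{M+1}/(M-\gamma)\ge\gamma/\sqrt M$. Finally, $\mathbb E|X|=1/\sinh(\epsilon/4)\le1/(2\gamma)$. ∎

### B. Privacy Analysis

**Theorem 4.** *CodeSort* is lossless and value-oblivious, and it satisfies $(\epsilon,0)$-TLDP on all series.

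*Proof.* The first two properties hold by construction. Items $i,j$ with $|i-j|<k$ lie in equal or adjacent frames. Their rows of $\Gamma$ differ entrywise by a factor of at most $e^{\epsilon/4}$. Their rows of $P$ differ by a factor of at most $(1+\gamma)/(1-\gamma)=e^{\epsilon/4}$.

Exchanging the tags and priorities of the two items therefore changes the joint density by a factor of at most $e^\epsilon$. This exchange turns $\sigma$ into $(i\ j)\sigma$, which proves (1). ∎

### C. Utility Analysis

Let $N(b,c,v)$ and $O(b,c,v)$ count the value $v$ in input cell $(b,c)$ and output cell $(b,c)$, respectively. The analyst estimates $N$, separately for each $v$, by
$$\widehat N=(\Gamma\otimes P)^{-1}O.$$

**Theorem 5.** The expected average misalignment of *CodeSort* is at most $K(1+1/\gamma)$. For every series,
$$\frac1{FM}\sum_{b,c,v}\mathbb E\big(\widehat N(b,c,v)-N(b,c,v)\big)^2\le24\gamma^{-7}K .$$

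*Proof.* Among assignments with $K$ items per frame, sorting minimizes the total distance between frame tags and assigned frames. The input frames form one such assignment, and folding does not increase distances. So an item moves at most $2\mathbb E|X|\le1/\gamma$ frames on average. This proves the first claim.

For a random array $U$, write $\|U\|_*=(\mathbb E\|U\|_2^2)^{1/2}$, and let $\bar U$ be its sum over $v$. Let $U$ count items by tag and value. Then $\mathbb EU=(\Gamma\otimes P)N$, and every entry of $\mathbb E\bar U$ is $K/M$. By independence,
$$\|U-\mathbb EU\|_*\le\sqrt n,\qquad\|\bar U-K/M\|_*\le\sqrt n .$$

Let $U'$ count items by assigned output frame, cell tag and value. Let $\Delta_b$ be the number of frame tags at most $b$, minus $bK$. It has mean zero. Its variance is at most the expected number of items whose input frame and frame tag lie on opposite sides of $b+\frac12$. Thus $\sum_b\mathbb E\Delta_b^2\le n/(2\gamma)$.

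The items tagged $b$ and the items assigned to frame $b$ are two intervals of the sorted order. Their symmetric difference has size at most $|\Delta_{b-1}|+|\Delta_b|$. Hence
$$\|U'-U\|_*\le\sqrt{2n/\gamma},\qquad\|\bar U'-\bar U\|_*\le\sqrt{2n/\gamma}.$$

In passing from $U'$ to $O$, a cell either only loses items or only gains them. The number lost or gained is $|\bar U'(b,c)-K/M|$. Therefore
$$\|O-U'\|_*\le\|\bar U'-K/M\|_*\le\sqrt n+\sqrt{2n/\gamma}.$$
The triangle inequality gives $\|O-\mathbb EU\|_*^2\le24n/\gamma$. By Lemma 6, $\|\widehat N-N\|_*^2\le24nM\gamma^{-7}$. Divide by $FM$. ∎

### D. Proof of Theorem 1

Theorems 2 and 3 give the upper bounds. For the lower bounds, put $s=\lfloor d/2\rfloor$ and $a=\lceil400\gamma^{-7}\rceil$. Let $M$ be the least number of the form $2^j-1$ with $saM^2\ge k$. Set $\ell=aM$ and $K=sM\ell$. Minimality of $M$ and $d\le k$ give
$$\ell\le\max\{a,3\sqrt{ak/s}\}=O_\epsilon(\sqrt{k/d}),\qquad K\le\max\{sa,9k\}=O_\epsilon(k).$$

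Cut every input cell into $s$ segments of length $\ell$. Fill its $l$-th segment with the value $2l-1$ or $2l$, according to an independent fair bit. Then $N(b,c,2l)$ is $0$ or $\ell$. Decode the bit by comparing $\widehat N(b,c,2l)$ with $\ell/2$. By Theorem 5, the expected fraction of wrong bits is at most
$$\frac{96\gamma^{-7}K}{s\ell^2}=\frac{96\gamma^{-7}}a<\frac14.$$
Let $h$ denote binary entropy. Fano's inequality gives
$$I(S;R)\ge\frac n\ell\big(\ln2-h(1/4)\big)=\Omega_\epsilon\big(n\sqrt{d/k}\big).$$

For the term $\delta$, release $S$ unchanged with probability $\delta$, and otherwise run *CodeSort*. This mechanism satisfies (1). For uniform $S$ it has $I(S;R)\ge\delta n\ln d-\ln2$, because revealing the coin adds at most $\ln 2$. The larger of the two lower bounds is at least half their sum. ∎

## VI. Applications

In parts A to C, mechanisms are value-oblivious and satisfy (1).

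### A. Correlated Series and Pattern Recognition

The redundancy–capacity theorem [5, Theorem 13.1.1] states that a finite channel satisfies $\max I(S;R)=\min_Q\max_sD(\mathcal A(s)\|Q)$. It turns our upper bounds into a guarantee that involves no prior.

**Corollary 1.** Let $\delta=0$. Each mechanism has a distribution $Q$, independent of the data, such that
$$D(\mathcal A(s)\|Q)\le C_\epsilon n/\sqrt k\qquad\text{for every }s\in\{0,1\}^n.$$
For $2\le d\le k$ and any $\delta$, the same holds with the bound of Theorem 2.

The same limit constrains the analyst. Suppose a uniformly chosen member of a library of binary patterns can be identified from one pure TLDP release with probability at least $1/2$. By Fano's inequality, the library has at most $\exp(O_\epsilon(n/\sqrt k))$ members.

### B. Series with Short Memory

Suppose all $S_i$ have the same law $m$, with full support on $[d]$. Define
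$$\chi_{ij}=\sum_v\frac{\Pr[S_i=S_j=v]}{m(v)}-1,\qquad\Lambda=\max_i\sum_{j\ne i}|\chi_{ij}|.$$

**Theorem 6.** For such a series,
$$\frac{I(S;R)}n\le2(d-1)\Big(\frac{e^\epsilon\ln(ek)}k+\delta\Big)+\frac{2e^{2\epsilon}\Lambda}k .$$

*Proof.* Order the slots uniformly at random. Let $T$ be the set of slots in the block of $t$ that do not precede $t$, and use the notation of Lemma 2. Since $Y_t$ has law $m$,
$$I(S;Y_t\mid Z,Y_{<t})\le H(m)-H(Y_t\mid S,F_T)=\mathbb E\,D\Big(\sum_{i\in A}a_i\mathbf 1_{S_i}\,\Big\|\,m\Big).$$
Bounding relative entropy by $\chi^2$-divergence shows that this is at most $\mathbb E\,a^\top\chi a$.

The matrix $\chi$ is a Gram matrix with diagonal entries $d-1$. Splitting $a=b+(a-b)$ gives
$$a^\top\chi a\le\frac{2(d-1)e^\epsilon}r+\frac{2e^{2\epsilon}}{r^2}\sum_{i\ne j\in A}|\chi_{ij}|+2(d-1)\beta .$$
For each $r$, the pair $(T,t)$ is uniform. So $\mathbb E\beta\le\delta$, and the middle sum has expectation at most $r(r-1)\Lambda/(k-1)\le r^2\Lambda/k$. Average over $r=1,\dots,k$. ∎

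For a fixed stationary, irreducible, aperiodic Markov chain on $[d]$, the quantity $\Lambda$ is bounded independently of $n$. Under pure TLDP, only $O(\log k)$ bits per window of such a series survive. This is the order of the number of bits in a window histogram.

### C. Curve Fitting

**Corollary 2.** Let $\delta=0$ and $\ell\le k$. Let $S$ be constant on known consecutive segments of length $\ell$, with an independent fair bit on each segment.

1. For every mechanism and every estimator, the expected fraction of wrongly estimated segments is at least
$$\frac12-\sqrt{\frac{e^\epsilon\ell\ln(ek)+e^{2\epsilon}\ell^2}k}.$$
2. *CodeSort*, with a suitable frame length $K\le3k$ and $n$ a multiple of $K$, achieves an expected fraction of at most $288\gamma^{-7}k/\ell^2$.

*Proof.* Here $\Lambda=\ell-1$. The bits are independent, so their average mutual information with $R$ is at most $\ell\,I(S;R)/n$. By Pinsker's inequality, information $x$ about a fair bit permits success probability at most $\frac12+\sqrt{x/2}$. Theorem 6 and concavity give the first claim.

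For the second, let the cells be the segments, and let $M=2^j-1$ be least with $M\ell\ge k$. Then $K\le3k$. Threshold the estimated counts at $\ell/2$ and apply Theorem 5. ∎

For fixed $\epsilon$, the best error therefore tends to $1/2$ when $\ell/\sqrt k\to0$, and to $0$ when $\ell/\sqrt k\to\infty$.

### D. Mechanisms That Read the Values

**Proposition 1.** There is an offline mechanism that releases a rearrangement of $S$ and satisfies $(\epsilon,0)$-TLDP on all series, for every $k$. On independent fair bits it achieves
$$\frac{I(S;R)}n\ge\ln2-h\Big(\frac1{1+e^{\epsilon/2}}\Big)-o(1)\qquad(n\to\infty).$$

*Proof.* Fix a binary feature of the values, equal to the identity on $\{0,1\}$. Apply randomized response [6] with budget $\epsilon/2$ to each feature bit. By a fixed rule, flip as few noisy bits as possible to restore the true number of ones. Place the values of each feature class uniformly at random on the corresponding positions.

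The output depends on $S$ only through its multiset and the noisy bits. Neighbors have the same multiset and differ in at most two feature bits, which proves privacy. On fair bits, the correction flips at most $\sqrt n$ positions in expectation. Fano's inequality gives the rate. ∎

So exact values and TLDP are compatible with a constant information rate. For binary series, not reading the values costs a factor of $\Theta_\epsilon(\sqrt k)$.

## VII. Related Work

**Temporal Perturbation.** The privacy model is due to [1]. The closest work is [2], which supplies the lossless formulation and the analysis tasks that motivate this paper. Both study particular mechanisms through their missing, repetition, empty and misalignment costs. Our bounds cover the whole value-oblivious class and every estimator.

**Imperfect Shuffling.** For permutations with $n=k$ and $\delta=0$, condition (1) defines the imperfect shuffler of Ghazi et al. [7]. Theorem 3 therefore bounds the capacity of such a shuffler on $k$ bits by $O_\epsilon(\sqrt k)$. Related models appear in [8], [9]. These works address aggregation, inference about individuals and privacy amplification.

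Information bounds are known for *uniform* permutations. They include the logarithmic capacity of noisy permutation channels [10], [11] and leakage bounds in the shuffle model [12]. The general mutual information bound for pure differential privacy is linear in the number of records [13]. We know of no earlier sublinear capacity bound for imperfect shufflers with arbitrarily correlated inputs.

**Techniques.** The telescoping in Sections III and IV is a Lindeberg-type hybrid argument. Lemma 4 belongs to the family of low-information decompositions that includes the pinning lemma [14], [15] and the results of Austin [16] and Eldan [17]; see also [18]. Inequality (5) is a form of entropic independence [19], and (4) is a form of spectral independence [20]. The step from (5) to (3) is the duality of [21]. Lemma 5 is a standard random-submatrix estimate.

*CodeSort* combines geometric noise [22], Hadamard response [23], and sorting by noisy times, which appears in [7]. Its fixed-size cells let the analyst recover the tag counts approximately from positions alone.

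## VIII. Conclusion

For fixed $\epsilon$, the best value-oblivious mechanism that satisfies pure TLDP on all series preserves $\Theta(\sqrt k)$ bits per window of the most favorable binary source. For $d\le k$ values and approximate privacy, the answer is $\sqrt{dk}+\delta k$ up to logarithmic factors. A task that needs more information requires a mechanism that reads the values.

Three questions remain open. The logarithmic gap persists when $d>2$ or $\delta>0$, and the dependence on $\epsilon$ is not tight. Also, *CodeSort* bounds misalignment only in expectation, so we have not determined the capacity under a hard release deadline.

## References

[1] Q. Ye, H. Hu, N. Li, X. Meng, H. Zheng, H. Yan. Beyond value perturbation: Local differential privacy in the temporal setting. INFOCOM, 2021.

[2] Q. Ye, H. Hu, K. Huang, M. H. Au, Q. Xue. Stateful switch: Optimized time series release with local differential privacy. arXiv:2212.08792.

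[3] J. Tropp. An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.*, 2015.

[4] W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 1963.

[5] T. Cover, J. Thomas. *Elements of Information Theory*, 2nd ed. Wiley, 2006.

[6] S. Warner. Randomized response: A survey technique for eliminating evasive answer bias. *JASA*, 1965.

[7] B. Ghazi, R. Kumar, P. Manurangsi, J. Nelson, S. Zhou. Differentially private aggregation via imperfect shuffling. arXiv:2308.14733.

[8] C. Meehan, A. Roy Chowdhury, K. Chaudhuri, S. Jha. Privacy implications of shuffling. ICLR, 2022.

[9] M. Zhou, E. Shi. The power of the differentially oblivious shuffle in distributed privacy mechanisms. IACR ePrint 2022/177.

[10] A. Makur. Coding theorems for noisy permutation channels. *IEEE Trans. Inf. Theory*, 2020.

[11] J. Tang, Y. Polyanskiy. Capacity of noisy permutation channels. arXiv:2111.00559.

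[12] P. Su, H. Cheng, P. Wang. Mutual information bounds in the shuffle model. arXiv:2511.15051.

[13] A. McGregor, I. Mironov, T. Pitassi, O. Reingold, K. Talwar, S. Vadhan. The limits of two-party differential privacy. FOCS, 2010.

[14] A. Montanari. Estimating random variables from random sparse observations. *Eur. Trans. Telecommun.*, 2008.

[15] P. Raghavendra, N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. SODA, 2012.

[16] T. Austin. Multi-variate correlation and mixtures of product measures. arXiv:1809.10272.

[17] R. Eldan. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. arXiv:1811.11530.

[18] A. El Alaoui, A. Montanari. An information-theoretic view of stochastic localization. arXiv:2109.00709.

[19] N. Anari, V. Jain, F. Koehler, H. T. Pham, T.-D. Vuong. Entropic independence: Optimal mixing of down-up random walks. STOC, 2022.

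[20] N. Anari, K. Liu, S. Oveis Gharan. Spectral independence in high-dimensional expanders and applications to the hardcore model. FOCS, 2020.

[21] E. Carlen, D. Cordero-Erausquin. Subadditivity of the entropy and its relation to Brascamp–Lieb type inequalities. *Geom. Funct. Anal.*, 2009.

[22] A. Ghosh, T. Roughgarden, M. Sundararajan. Universally utility-maximizing privacy mechanisms. STOC, 2009.

[23] J. Acharya, Z. Sun, H. Zhang. Hadamard response: Estimating distributions privately, efficiently, and with little communication. AISTATS, 2019.
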